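# Calibrating in Preconditioner Space: Radial Bias and the Stability of Round-to-Nearest Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit Adam stores each block of its first moment as a vector of codes and one scale. The storage error has a component along the block, called its *radial bias*, and a component orthogonal to it. We show that, for round-to-nearest codes, stability at small learning rates is decided by the radial component, measured in the inner product defined by the preconditioner. Under a mild norm condition, any scale rule whose radial bias stays below $(1-\beta_1)/\beta_1$ by a fixed margin gives an $O(1/T)$ stationarity rate on smooth nonconvex objectives, up to a gradient-noise term. The threshold is sharp. This yields **Update-EDEN**, a first-moment calibration that needs no randomness or extra storage. With the ZE-EDEN second moment, it has this guarantee for every block size and every $\beta_1,\beta_2\in(0,1)$, even with ternary first-moment codes and binary second-moment codes. The inner product is essential. With least-squares, norm-preserving or ordinary EDEN scales, 4-bit Adam can diverge on a smooth convex objective with exact gradients and arbitrarily small learning rates. So can the TorchAO, ZIP-SR and ZE-EDEN configurations.

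## 1 Introduction

Block-wise quantization is the standard way to compress the moments of Adam (Dettmers et al., 2022; B. Li et al., 2023). H. Li et al. (2026) recently proposed two 4-bit configurations. ZIP-SR rounds the second moment stochastically in preconditioner space, and ZE-EDEN rounds it to nearest and applies the EDEN scale of Vargaftik et al. (2022). Both use round-to-nearest (RTN) for the first moment by default. In their largest model, RTN on the LM-head first moment caused a late instability that error magnitudes did not predict. They observed a persistent inward radial bias, proposed it as a possible cause, and switched that tensor to stochastic rounding.

Two objects in that work are closely related: the EDEN scale is the unique scale with zero radial bias. This suggests a question. *Is controlling the radial bias enough to make deterministic rounding of the first moment safe?* There is reason for doubt. A scale controls one number per block, while the orthogonal error can be as large as the block and is fed back at every step.

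We show that the answer is yes, provided the bias is measured in preconditioner space and the scale is suitably capped. The reason is that RTN codes have a potential function that does not depend on the scale rule. When gradients vary slowly, this potential limits code changes, and between changes the recurrence is one-dimensional.

Our contributions are as follows.

- We prove a sharp radial-bias criterion for arbitrary scale rules (Propositions 1 and 2). It gives an end-to-end guarantee for a deterministic Adam with both moments at a fixed bit width.
- We show that the same criterion is false in the Euclidean inner product. The usual state-space calibrations, and three existing 4-bit configurations, can diverge from zero-initialized moments (Proposition 4).

## 2 Preliminaries

### 2.1 Terminology and Notation

Coordinates are partitioned into blocks of size $B$. The first-moment codebook $\mathcal T\subset[-1,1]$ is finite and contains $0$ and $\pm1$. Examples are NF4, FP4 and $\{0,\pm1\}$.

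A *code* of a block $x\ne0$ is a vector $c\in\mathcal T^B$ in which each $c_i$ is a level nearest to $x_i/\|x\|_\infty$, with ties broken arbitrarily. Thus $\|c\|_\infty=1$ and $c_ix_i\ge0$. The stored block is $sc$, where a *scale rule* chooses $s\ge0$. A zero block keeps its previous code and has scale zero. Scales and weights are real numbers, and we omit the $10^{-12}$ numerical safeguards of the implementations.

We take zero weight decay and study

$$
\tilde m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
p_t=\frac{H_t\tilde m_t}{1-\beta_1^t},\qquad
w_t=w_{t-1}-\eta_tp_t .
$$

In each block, $m_t=s_tc_t$ is the stored form of $\tilde m_t$. The initial state $m_0$ is any stored value, usually zero. *Momentum GD* has $H_t=I$. *Adam* has

$$
H_t=\operatorname{diag}\frac1{\sqrt{\hat v_t}+\epsilon},\qquad
\hat v_t=\frac{\tilde v_t}{1-\beta_2^t},\qquad
\tilde v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad v_0=0,
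$$

with $\epsilon>0$. Throughout, $\beta_1,\beta_2\in(0,1)$.

The second moment is either *exact*, meaning $v_t=\tilde v_t$, or stored by *ZE-EDEN*. In the latter case a block $x$ of $\tilde v_t$ receives its code $c$ from a finite codebook $\mathcal T_v\subset(0,1]$ containing $1$. It is stored with the EDEN scale

$$
E(x,c)=\frac{\|x\|^2}{\langle x,c\rangle},\qquad E(0,c)=0 .
$$

Write $\langle x,y\rangle_H=x^\top Hy$ and $[r]_-=\max\{-r,0\}$. If a block $x\neq0$ is stored as $m$, its radial bias is

$$
b_H(x,m)=\frac{\langle m-x,x\rangle_H}{\|x\|_H^2}.
$$

H. Li et al. (2026) use $H=I$ and aggregate over a tensor.

### 2.2 Related Work

**Dynamics of quantized moments.** Xu et al. (2025) and Topollai and Choromanska (2026) show that RTN moving averages stall. Stalled codes are the starting point of our counterexamples. Zhan et al. (2026) compute how the recurrence amplifies rounding bias and remove that bias by dithering. Benedek et al. (2026) observe that repeated rescaling can contract the stored range.

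**Convergence guarantees.** B. Li et al. (2023) analyze momentum SGD with an unbiased quantizer. The closest result for biased rounding is due to Tang et al. (2025). They assume coordinatewise relative errors $q_M,q_V$ for the two moments, with $\beta_1(1+q_M)<\beta_2(1-q_V)$. Their rate takes $q_M=O(1/T)$ and $q_V=O(1/T^2)$, so precision grows with the horizon. A block format that rounds small entries to zero has $q_M=1$. Our condition replaces $q_M$ by a signed quantity that the scale can make nonpositive at any bit width. Their analysis also covers quantized weights and gradients and constant batch sizes, which ours does not.

**Calibration and dissipation.** Vargaftik et al. (2022) combine their scale with a random rotation to obtain unbiasedness. We use no rotation, and our writes are biased. Hou et al. (2017) fit scales for binary *weights* in a metric built from Adam's second moment. Energy-nonincreasing quantizers are a classical remedy for oscillations in digital filters (Fettweis and Meerkötter, 1975), whereas our writes may double the energy of a block. We pass from an input–output inequality to convergence in the spirit of Lessard et al. (2016).

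## 3 Calibration in Preconditioner Space

### 3.1 A radial-bias criterion

For $\bar b\ge0$, call a scale rule *$\bar b$-admissible* if every nonzero block satisfies, at every step,

$$
b_{H_t}(\tilde m_t,m_t)\le\bar b,
\qquad
\|m_t\|_{H_t}\le\sqrt2\,(1+\bar b)\,\|\tilde m_t\|_{H_t}. \tag{1}
$$

The rule may depend on the whole history, and no lower bound on the bias is imposed. Appendix A contains the proofs for this section.

**Proposition 1 (Convergence below the radial threshold).** *Consider momentum GD, or Adam with exact or ZE-EDEN second moments. Let the scale rule be $\bar b$-admissible with*

$$\beta_1(1+\bar b)<1 .$$

*Let $f\ge f_*$ have an $L$-Lipschitz gradient, and let $g_t=\nabla f(w_{t-1})+\xi_t$ with arbitrary errors $\xi_t$. For Adam, assume $\|g_t\|_\infty\le G$. There are $c_*,C>0$ such that every nonincreasing schedule with $\eta_1\le c_*/L$ satisfies, for all $T$,*

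$$
f(w_T)-f_*+\sum_{t=1}^T\eta_t\|\nabla f(w_{t-1})\|^2
\le C\Big(f(w_0)-f_*+\eta_1\|m_0\|^2+\sum_{t=1}^T\eta_t\|\xi_t\|^2\Big).
$$

*The constants depend only on $\mathcal T,B,\beta_1,\bar b$ and, for Adam, on $\mathcal T_v,\beta_2,G,\epsilon$.*

With exact gradients and a constant learning rate, the average squared gradient norm is $O(1/T)$, with no quantization floor. With bounded-variance sampling and batches of size $T$, a uniformly chosen iterate has expected gradient norm $O(N^{-1/4})$ after $N=T^2$ samples. A noise term of this kind also appears for full-precision adaptive methods at fixed $\beta_2$ (Zaheer et al., 2018).

The next proposition shows that the threshold cannot be raised and that the norm condition cannot be dropped.

**Proposition 2 (Sharpness).** *Consider momentum GD with exact gradients. In each case below there is a smooth, Lipschitz, convex $f$ with a minimizer such that, for every constant learning rate, some initial state $(w_0,m_0)$ gives $f(w_t)\to\infty$.*

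*(a) (Radial threshold) Blocks are stored by a fixed map $Q$, and $\beta_1(1+b_I(x,Q(x)))>1$ for at least one block $x$.*

*(b) (Norm condition) Blocks are stored with the scale $E(x,c)$, which has zero radial bias, and $B$ is sufficiently large in terms of $\mathcal T$ and $\beta_1$.*

For $B=1$ and $Q(x)=(1+\bar b)x$, the proof of part (a) also applies to Adam. The threshold is therefore sharp for all the optimizers in Proposition 1.

**Uncalibrated blocks.** For the absmax scale $s=\|x\|_\infty$, each stored entry lies between $0$ and $2x_i$. Hence $\|m\|_H^2\le2\langle m,x\rangle_H$, and the first condition in (1) implies the second. Propositions 1 and 2(a) then identify the critical momentum of momentum GD as

$$
\inf_{x\neq0}\frac{\|x\|^2}{\langle x,Q(x)\rangle},
$$

the smallest correction factor that EDEN would ever apply. For NF4 with $B=128$, the block $(1,-0.138,\dots,-0.138)$ shows that it is below $0.81$.

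### 3.2 Update-EDEN

The preconditioner $H_t$ is available when the first moment is written. For a working block $x$ with code $c$, define the **Update-EDEN** scale by

$$
s=\min\left\{\frac{\|x\|_{H_t}^2}{\langle x,c\rangle_{H_t}},\ \sqrt2\,\frac{\|x\|_{H_t}}{\|c\|_{H_t}}\right\}. \tag{2}
$$

This takes three weighted sums per block and leaves the storage format unchanged. The rule is $0$-admissible. Proposition 1 therefore applies for every $\beta_1,\beta_2\in(0,1)$, every block size and all codebooks of Section 2.1, including $\mathcal T=\{0,\pm1\}$ with a two-level $\mathcal T_v$.

**The role of nearest rounding.** Condition (1) alone does not even keep the momentum bounded. If $J$ is a quarter-turn of the plane, the map $x\mapsto x+Jx$ satisfies (1) with $H=I$ and $\bar b=0$. Yet its momentum grows exponentially under zero gradients when $\beta_1>1/\sqrt2$.

RTN excludes such circulation. For $\|c\|_\infty=1$, define

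$$
\Gamma(c;u)=\max_{j:\,|c_j|=1}c_ju_j,\qquad
\Psi(c;u)=\langle c,u\rangle+\tfrac12\big(B-\|c\|^2\big)\,\Gamma(c;u).
$$

**Proposition 3 (Code potential).** *Let $c$ be a code, let $\sigma\ge0$, and let $c'$ be a code of $\sigma c+u\neq0$. Then*

$$\Psi(c';u)-\Psi(c;u)\ge\tfrac{\sigma}{2}\|c'-c\|^2 .$$

*The same holds for the codebook $\mathcal T_v$ when $u\ge0$.*

The potential does not involve $\sigma$. Under a constant gradient and any sequence of positive scales, a block never returns to a code that it has left.

## 4 Calibration in State Space

The first moment enters the update linearly, so one might expect Euclidean calibration to suffice. Table 1 lists the natural choices. The least-squares and norm-preserving scales satisfy (1) with $\bar b=0$ and $I$ in place of $H_t$. The least-squares scale also minimizes the reconstruction error for the given code.

*Table 1: First-moment scales for Adam with NF4 codes, $B=128$ and $(\beta_1,\beta_2)=(0.9,0.95)$. Gradients are exact and learning rates are small.*

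| Rule | Scale | Radial bias | Outcome |
|---|---|---|---|
| Absmax | $\lVert x\rVert_\infty$ | either sign | can diverge |
| Least squares | $\langle x,c\rangle/\lVert c\rVert^2$ | $b_I\le0$ | can diverge |
| Norm-preserving | $\lVert x\rVert/\lVert c\rVert$ | $b_I\le0$ | can diverge |
| EDEN | $\lVert x\rVert^2/\langle x,c\rangle$ | $b_I=0$ | can diverge |
| Update-EDEN | (2) | $b_{H_t}\le0$ | converges |

**Proposition 4 (Divergence of state-space scales).** *Run Adam with exact gradients, zero initial moments, $B=128$, $(\beta_1,\beta_2)=(0.9,0.95)$ and $\epsilon=10^{-8}$, in any of the following configurations.*

*(a) (State-space scales) NF4 first-moment codes with one of the first four scales in Table 1. The second moment is exact, or stored by ZE-EDEN with the Dyn4-NZ codebook.*

*(b) (Other 4-bit configurations) TorchAO or ZIP-SR, as specified by H. Li et al. (2026) for tensors outside the LM head.*

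*Then there are a smooth, Lipschitz, convex $f:\mathbb R^{128}\to\mathbb R$ with a minimizer, and a nonempty open set of initial points, from which $f(w_t)\to\infty$ for every schedule with $0<\eta_t\le1$ and $\sum_t\eta_t=\infty$.*

Part (a) includes the ZE-EDEN configuration itself. For ZIP-SR, the conclusion holds for every realization of the rounding. The proof is in Appendix B.

In the construction, one coordinate sustains the block scale. The gradients of the other 127 coordinates change sign but remain too small to move their codes, so these coordinates keep moving uphill. In part (a) they carry little Euclidean weight, and state-space calibration tolerates them. Adam, however, gives each of them a preconditioner at least ten times that of the first coordinate.

## 5 Conclusion

For round-to-nearest momentum at small learning rates, the scale alone can guarantee stability. It must limit the outward radial bias in the metric that the optimizer uses. Thus the preconditioner-space viewpoint of H. Li et al. (2026) extends to the first moment. Under the hypotheses of Proposition 1, inward bias in that metric is harmless, while the Euclidean bias does not certify stability.

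**Limitations and future work.** We report no training experiments. Our constants are not optimized, and those for Adam depend on $G$ and $\epsilon$. Proposition 1 does not cover weight decay, warmup or the stochastically rounded second moment of ZIP-SR. Proposition 4 is a worst-case statement, and we do not claim that its mechanism caused the LM-head instability observed by H. Li et al. (2026). Logging $b_{H_t}$ block by block in such a run would test this.

## A Omitted Proofs in Section 3

### A.1 Code Changes

**Proof of Proposition 3.** Put $x=\sigma c+u$ and $N=\|x\|_\infty$. If $|c_j|=1$, then $\sigma+c_ju_j=c_jx_j\le N$. If $|x_j|=N$, then $c'_j=\operatorname{sign}x_j$ and $N=c'_jx_j\le\sigma+c'_ju_j$. Hence

$$\Gamma(c;u)\le N-\sigma\le\Gamma(c';u).$$

Both $B-\|c\|^2$ and $B-\|c'\|^2$ are nonnegative, so

$$
\begin{aligned}
\Psi(c';u)-\Psi(c;u)
&\ge\langle c'-c,\,x-\sigma c\rangle-\tfrac{N-\sigma}2\big(\|c'\|^2-\|c\|^2\big)\\
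&=\tfrac N2\big(\|x/N-c\|^2-\|x/N-c'\|^2\big)+\tfrac\sigma2\|c'-c\|^2 .
\end{aligned}
$$

The first term is nonnegative because the entries of $c'$ are nearest levels. ∎

**Bookkeeping.** Until the proof of Proposition 1, we work in one block with an arbitrary gradient sequence, bounded by $G$ in the case of Adam. Constants depend only on the parameters listed in Proposition 1. In particular they are uniform in the horizon $T$ and the gradient sequence. Sums run over $1\le t\le T$. Put $g_0=0$, write $\Delta e_t=e_t-e_{t-1}$, and set

$$
U=\|m_0\|^2+\sum\|g_t\|^2,\qquad V=\|m_0\|^2+\sum\|\Delta g_t\|^2\le4U .
$$

A quantity is *small* if, for every $\delta>0$, its absolute value is at most $\delta U+C_\delta V$. A sequence $e_t$ is *controlled* if $\sum\|e_t\|^2\le CU$, and *negligible* if $\sum\|e_t\|^2$ is small. Both classes are closed under sums and bounded linear maps. We use three further facts.

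- **(R1)** Negligible sequences are controlled. If $e_t$ is controlled and $e'_t$ is negligible, then $\sum\|e_t\|\|e'_t\|$ is small, by Young's inequality.
- **(R2)** Suppose $0\le y_t\le\lambda y_{t-1}+e_t$ with $\lambda\in(0,1)$ and $0\le y_0\le C\|m_0\|$. Then $\sum y_t^2\le C(\|m_0\|^2+\sum e_t^2)$. So $y_t$ is controlled, or negligible, whenever $e_t$ is.
- **(R3)** If $e_t$ is controlled and $\lambda\in(0,1)$, then $\lambda^te_t$ is negligible. Indeed, the value of $U$ at horizon $t\le T$ is at most $t^2V$, so $\|e_t\|^2\le Ct^2V$.

Each quantized moment obeys

$$x_t=\sigma_tc_{t-1}+u_t,\qquad u_0=0. \tag{3}$$

Here $x_t$ is the working moment, $c_t$ is its code, and $\sigma_t$ is the decay coefficient times the previous scale. The input $u_t$ is $(1-\beta_1)g_t$ or $(1-\beta_2)g_t^2$. In both cases $u_t$ is controlled and $\Delta u_t$ is negligible.

Define $d_t=\sigma_t(c_t-c_{t-1})$, so that

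$$x_t=\sigma_tc_t+(u_t-d_t). \tag{4}$$

Let $\omega>0$ be a lower bound on the distance between distinct levels.

**Lemma 5.** *For any scale rule, $\|d_t\|\le C\|u_t\|$ and $d_t$ is negligible.*

**Proof.** Since $|c_i|+(1-c_i^2)/2\le1$, the map $\Psi(c;\cdot)$ is $B$-Lipschitz. It vanishes at zero. Put $\pi_t=\Psi(c_t;u_t)-\Psi(c_{t-1};u_t)$. Proposition 3 gives

$$\tfrac\omega2\|d_t\|\le\pi_t\le2B\|u_t\|,$$

which also holds when $x_t=0$ because the code is then kept. This proves the first claim and gives $\|d_t\|^2\le8B\omega^{-2}\|u_t\|\pi_t$.

Let $W(c;u)=\|u\|\Psi(c;u)$. Then

$$|W(c;u)-W(c;u')|\le B(\|u\|+\|u'\|)\|u-u'\|.$$

Telescoping, and applying this bound also along the path from $W(c_T;u_0)=0$ to $W(c_T;u_T)$, we get

$$
\begin{aligned}
\sum\|u_t\|\pi_t
&=W(c_T;u_T)+\sum\big[W(c_{t-1};u_{t-1})-W(c_{t-1};u_t)\big]\\
&\le2B\sum(\|u_t\|+\|u_{t-1}\|)\|\Delta u_t\| .
\end{aligned}
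$$

The right side is small by (R1). ∎

### A.2 The Preconditioner

**Lemma 6.** *The diagonal entries of $H_t$ lie between two positive constants. The sequence $H_tg_t-H_{t-1}g_{t-1}$, with $H_0g_0=0$, is negligible.*

**Proof.** For momentum GD there is nothing to prove. For Adam, we first show that $x_t=\tilde v_t$, with $x_0=0$, is bounded and controlled, and that $\Delta x_t$ is negligible. For exact storage this follows from the linear recurrence and (R2).

Consider ZE-EDEN. The levels are positive, so $\langle x,c\rangle\ge(\min\mathcal T_v)\|x\|$ on the nonnegative orthant. Hence $E(\cdot,c)$ is Lipschitz there and comparable to $\|x\|$. By (4) and Lemma 5,

$$
\sigma_{t+1}=\beta_2E(x_t,c_t)\le\beta_2E(\sigma_tc_t,c_t)+C\|u_t-d_t\|\le\beta_2\sigma_t+C\|u_t\| .
$$

Thus $\sigma_t$ and $x_t$ are bounded and controlled. Since $0\le u_{t-1}\le x_{t-1}$ coordinatewise, (3) also gives

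$$\|x_t\|\le C\|x_{t-1}\|+\|\Delta u_t\|. \tag{5}$$

For $t\le2$, (5) yields $\|\Delta x_t\|^2\le CV$. For $t\ge3$ there are two cases.

*The code changes at a step $k\in\{t-2,t-1\}$.* Then $\|x_{k-1}\|\le C\sigma_k\le C\|d_k\|/\omega$. Iterating (5) gives

$$\|\Delta x_t\|\le\|x_t\|+\|x_{t-1}\|\le C\Big(\|d_k\|+\sum_{j=t-2}^t\|\Delta u_j\|\Big).$$

*The codes $c_{t-3},c_{t-2},c_{t-1}$ all equal $c$.* Put $x'=\sigma_{t-1}c+u_{t-2}=x_{t-1}-\Delta u_{t-1}$ and $\lambda=\max\{\beta_2,1-\beta_2\}<1$. We claim that

$$\beta_2\|c\|\,|E(x',c)-E(x_{t-2},c)|\le\lambda\|x'-x_{t-2}\|. \tag{6}$$

If $x_{t-2}=0$, then $x'=0$ and (6) is trivial. Otherwise, let $a,a'>0$ be the components of $x_{t-2},x'$ along $c/\|c\|$. The two vectors have the same orthogonal component, of norm $\nu$. Since $\langle u_{t-2},c\rangle\ge0$,

$$a'\ge\sigma_{t-1}\|c\|=\beta_2(a+\nu^2/a),$$

so $0\le\nu^2/(aa')\le1/\beta_2$. The left side of (6) equals $\beta_2|1-\nu^2/(aa')|\,|a'-a|$, which proves the claim.

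Now $\Delta x_t=\beta_2[E(x_{t-1},c)-E(x_{t-2},c)]c+\Delta u_t$. By (6) and the Lipschitz property,

$$\|\Delta x_t\|\le\lambda\|\Delta x_{t-1}\|+C(\|\Delta u_{t-1}\|+\|\Delta u_t\|).$$

Combining the two cases with (R2) and Lemma 5 shows that $\Delta x_t$ is negligible.

For either storage scheme, boundedness of $\hat v_t$ gives the bounds on $H_t$. For $t\ge2$ we have $\|\Delta\hat v_t\|\le C(\|\Delta x_t\|+\beta_2^t\|x_{t-1}\|)$, which is negligible by (R3). Using $|\sqrt y-\sqrt{y'}|^2\le|y-y'|$,

$$\|(H_t-H_{t-1})g_{t-1}\|^2\le\epsilon^{-4}G\,\|\Delta\hat v_t\|\,\|g_{t-1}\| .$$

The sum of the right side is small by (R1). The remaining term $H_t\Delta g_t$ is negligible. ∎

### A.3 One Write

**Lemma 7.** *In any inner-product space, let $x=\sigma c+u$ with $c\ne0$ and $\langle x,c\rangle\ge0$. Suppose that $\rho\in(0,1)$ and $\sigma'\ge0$ satisfy $\sigma'\langle c,x\rangle\le\rho\|x\|^2$ and $\sigma'\|c\|\le\sqrt2\rho\|x\|$. Then*

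$$
\sigma'\le\rho\sigma+3\frac{\|u\|}{\|c\|},\qquad
-\sigma'\langle c,u\rangle\le\rho\|u\|^2+\rho\,[\langle x,u\rangle]_- .
$$

**Proof.** Rescale so that $\|c\|=1$. Put $a=\langle x,c\rangle$ and $\alpha=-\langle u,c\rangle=\sigma-a$. Let $\nu$ be the norm of the common component of $x$ and $u$ orthogonal to $c$. The hypotheses give

$$
\sigma'\le2\rho\nu\quad\text{if }a\le\nu,\qquad
\sigma'\le\rho(a+\nu^2/a)\quad\text{if }a>\nu .
$$

In both cases $\sigma'\le\rho(a+2\nu)\le\rho\sigma+|\alpha|+2\nu$, which proves the first inequality.

Since $\langle x,u\rangle=\nu^2-\alpha a$, the second inequality reads

$$\alpha\sigma'\le\rho\big(\alpha^2+\max\{\nu^2,\alpha a\}\big).$$

It is trivial for $\alpha\le0$, so let $\alpha>0$.

- If $a\le\nu$, use $2\alpha\nu\le\alpha^2+\nu^2$.
- If $a>\nu$ and $\alpha a\ge\nu^2$, use $\alpha\nu^2/a\le\alpha^2$.
- If $a>\nu$ and $\alpha a<\nu^2$, then $\alpha<a$, and $\alpha^2+\nu^2-\alpha(a+\nu^2/a)=(a-\alpha)(\nu^2-\alpha a)/a\ge0$. ∎

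### A.4 Dissipation and Convergence

**Lemma 8.** *If the scale rule is $\bar b$-admissible and $\rho=\beta_1(1+\bar b)<1$, there are $\mu,C>0$ such that*

$$\sum\|p_t\|^2\le CU,\qquad\sum\langle g_t,p_t\rangle\ge\mu U-CV .$$

**Proof.** Use (3) for the first moment and put $\hat u_t=u_t-d_t$. By (1) and (4), Lemma 7 applies in the inner product of $H_t$, with $(x,\sigma,c,u)=(x_t,\sigma_t,c_t,\hat u_t)$ and $\sigma'=\beta_1s_t$.

Its first inequality gives $s_t\le\rho s_{t-1}+C\|\hat u_t\|$. By (R2), the sequences $m_t$, $x_t$ and $p_t$ are controlled. This is the first claim.

Its second inequality gives

$$\beta_1\langle m_t,H_t\hat u_t\rangle\ge-\rho\langle\hat u_t,H_t\hat u_t\rangle-\rho\,[\langle x_t,H_t\hat u_t\rangle]_- . \tag{7}$$

Put $q_0=0$ and

$$q_t=\langle x_t,H_tu_t\rangle=\langle u_t,H_tu_t\rangle+\beta_1\langle m_{t-1},H_tu_t\rangle .$$

By Lemmas 5 and 6, the sequences $\hat u_{t-1}-u_{t-1}$, $\hat u_{t-1}-u_t$ and $H_{t-1}\hat u_{t-1}-H_tu_t$ are negligible for $t\geq2$. In (7) at step $t-1$, replace $\hat u_{t-1}$ by $u_t$ and $H_{t-1}\hat u_{t-1}$ by $H_tu_t$ in the first two inner products. In the third, replace $\hat u_{t-1}$ by $u_{t-1}$. Each replacement costs a product of a controlled and a negligible sequence. By (R1),

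$$q_t\ge(1-\rho)\|u_t\|_{H_t}^2-\rho\,[q_{t-1}]_--r_t, \tag{8}$$

where $r_t\ge0$ and $\sum r_t$ is small. For $t=1$, (8) holds directly with $r_1=C\|m_0\|\|g_1\|\le CV$.

Inequality (8) implies $[q_t]_-\le\rho[q_{t-1}]_-+r_t$, so $\sum[q_t]_-\le\sum r_t/(1-\rho)$. Summing (8) now gives

$$\sum q_t\ge(1-\rho)\sum\|u_t\|_{H_t}^2-\frac{1}{1-\rho}\sum r_t .$$

Finally, $|\langle g_t,p_t\rangle-q_t/(1-\beta_1)|\le C\|x_t\|\,\|\beta_1^tg_t\|$, whose sum is small by (R1) and (R3). The entries of $H_t$ are bounded below and $\sum\|g_t\|^2\ge U-V$. Hence, for some $\mu>0$, the sum $\sum\langle g_t,p_t\rangle$ is at least $2\mu U$ minus a small quantity. Take $\delta=\mu$ in the definition of small. ∎

**Proof of Proposition 1.** Add the inequalities of Lemma 8 over blocks, which leaves the constants unchanged. Multiply the inequalities at horizon $k\le T$ by $\eta_k-\eta_{k+1}\ge0$, with $\eta_{T+1}$ replaced by $0$, and sum over $k$. This yields

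$$\sum\eta_t\|p_t\|^2\le CU_\eta,\qquad\sum\eta_t\langle g_t,p_t\rangle\ge\mu U_\eta-CV_\eta,$$

where $U_\eta=\eta_1\|m_0\|^2+\sum\eta_t\|g_t\|^2$ and $V_\eta=\eta_1\|m_0\|^2+\sum\eta_t\|\Delta g_t\|^2$.

Let $\Xi=\sum\eta_t\|\xi_t\|^2$. Smoothness and Cauchy–Schwarz give

$$f(w_T)-f(w_0)\le-\mu U_\eta+CV_\eta+C\sqrt{U_\eta\Xi}+CL\eta_1U_\eta .$$

For $t\ge2$ we have $\|\Delta g_t\|\le L\eta_1\|p_{t-1}\|+\|\xi_t\|+\|\xi_{t-1}\|$. Also $\|\nabla f(w_0)\|^2\le2L(f(w_0)-f_*)$. Since $\eta_t\le\eta_{t-1}$,

$$V_\eta\le\eta_1\|m_0\|^2+4L\eta_1\big(f(w_0)-f_*\big)+C(L\eta_1)^2U_\eta+C\Xi .$$

For sufficiently small $L\eta_1$, Young's inequality therefore gives

$$f(w_T)-f_*+\tfrac\mu2U_\eta\le C\big(f(w_0)-f_*+\eta_1\|m_0\|^2+\Xi\big).$$

The result follows from $\sum\eta_t\|\nabla f(w_{t-1})\|^2\le2U_\eta+2\Xi$. ∎

### A.5 Sharpness

Let $\psi(z)=\int_0^z\min\{\max\{y,0\},1\}\,dy$. This function is convex and Lipschitz, with Lipschitz derivative and minimum $0$. It has slope $1$ on $[1,\infty)$.

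**Proof of Proposition 2.** In both parts we take $f(w)=\psi(\langle g,w\rangle)$ for a fixed vector $g$. Its gradient equals $g$ whenever $\langle g,w\rangle\ge1$.

(a) Put $g=(x-\beta_1Q(x))/(1-\beta_1)$ and $m_0=Q(x)$, and start with $\langle g,w_0\rangle\geq1$. While the gradient is $g$, we have $\tilde m_t=x$. Moreover,

$$(1-\beta_1)\langle g,x\rangle=\big[1-\beta_1(1+b_I(x,Q(x)))\big]\|x\|^2<0 .$$

So $\langle g,w_t\rangle$ increases by at least $\eta|\langle g,x\rangle|$ at every step.

(b) Let $a_1,a_2$ be the roots of

$$a^2-\frac2{\beta_1}a+\frac{\beta_1}{1+\beta_1}=0 .$$

They are real and positive. Their sum and product give $\beta_1(a_1+1/a_1)-2=a_2$, and likewise with the indices exchanged.

Put $n=B-1$ and

$$x^{(k)}=(a_k,n^{-1/2},\dots,n^{-1/2}),\qquad(1-\beta_1)g=(-2,n^{-1/2},\dots,n^{-1/2}).$$

For large $n$, the code of $x^{(k)}$ is $(1,0,\dots,0)$ and its EDEN scale is $a_k+1/a_k$. Let $m_0$ be the stored form of $x^{(2)}$. Under the constant gradient $g$, the working moment then alternates between $x^{(1)}$ and $x^{(2)}$, and

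$$(1-\beta_1)\langle g,x^{(1)}+x^{(2)}\rangle=2-4/\beta_1<0 .$$

The bias-correction factors tend to one geometrically. Hence $\langle g,w_t-w_0\rangle$ tends to $+\infty$, and in particular is bounded below. Choose $\langle g,w_0\rangle$ large enough that $\langle g,w_t\rangle\ge1$ throughout. ∎

## B Omitted Proof in Section 4

We use the following properties of the formats in H. Li et al. (2026).

- The two smallest nonnegative NF4 levels are $0$ and approximately $0.07958$. The two largest are approximately $0.72296$ and $1$.
- TorchAO uses SDyn4 for the first moment. Its three largest levels are $0.6625$, $0.8875$ and $1$.
- Dyn4-NZ contains the level $0.00775$.
- TorchAO and ZIP-SR use RTN and the absmax scale for the first moment. They never store a second-moment entry above the maximum of its block.

Only positive first-moment levels are used, so the absence of $-1$ from SDyn4 does not matter.

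**Proof of Proposition 4.** Choose parameters from Table 2. Here $\ell$ is a first-moment level, and $\theta$ is the midpoint between $\ell$ and the next lower level.

*Table 2: Parameters of the construction. NF4 values are rounded.*

| Case | $\ell$ | $\theta$ | $\gamma$ | $\kappa$ | $r$ |
|---|---|---|---|---|---|
| (a) | 0.07958 | 0.03979 | 0.04 | 0.33 | 10 |
| ZIP-SR | 1 | 0.86148 | 0.2 | 1 | 0.2 |
| TorchAO | 0.8875 | 0.775 | 0.2 | 1 | 0.2 |

Each row satisfies

$$9\kappa(\ell-\theta)>\theta+\gamma,\qquad127\,\gamma\theta r\ge2 . \tag{9}$$

Fix $t_0$ with $9\kappa(1-0.9^{t_0})(\ell-\theta)>\theta+\gamma$. Put $G=10^{-2}$, $c=(1,\ell,\dots,\ell)$, and

$$
z(w)=w_1-\gamma\sum_{i\ge2}w_i,\qquad
f(w)=G\Big[\psi(z(w))+(\ell+\gamma)\sum_{i\ge2}\psi(w_i)\Big].
$$

The function $f$ is smooth, Lipschitz and convex, and it is minimized at the origin. Start anywhere in the open set where $z(w_0)>1$ and $w_{0,i}>1+5t_0$ for all $i\ge2$.

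We prove by induction on $t\ge1$ that

$$
c_t=c,\qquad s_t\ge\kappa G(1-0.9^t),\qquad z(w_t)-z(w_{t-1})\ge\eta_tp_{t,1}>0 . \tag{10}
$$

Assume (10) at all earlier steps. Then $z$ has stayed above $1$, so all gradients up to step $t$ have first entry $G$ and other entries in $[-\gamma G,\ell G]$.

*The code and scale for $t\le t_0$.* As long as all coordinates $i\geq2$ of the iterate are at least $1$, the gradient is $Gc$. Every scale rule under consideration then stores $\tilde m_t=G(1-0.9^t)c$ exactly. Since $\hat v_{t,i}\ge0.05\,g_{t,i}^2$, each coordinate moves by at most $\sqrt{20}<5$ per step. This regime therefore lasts for at least $t_0$ steps.

*The code for $t>t_0$.* We have $\tilde m_{t,1}=0.9s_{t-1}+0.1G$. For $i\ge2$,

$$
\ell\ \ge\ \frac{\tilde m_{t,i}}{\tilde m_{t,1}}\ \ge\ \frac{0.9s_{t-1}\ell-0.1\gamma G}{0.9s_{t-1}+0.1G}\ >\ \theta .
$$

The last inequality is equivalent to $9s_{t-1}(\ell-\theta)>G(\theta+\gamma)$, which holds by the choice of $t_0$. Thus $c_t=c$.

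*The scale for $t>t_0$.* The absmax scale is $0.9s_{t-1}+0.1G$. In case (a), the least-squares scale is

$$
0.9s_{t-1}+0.1\frac{\langle g_t,c\rangle}{\|c\|^2}
\ \ge\ 0.9s_{t-1}+0.1G\,\frac{1-127\ell\gamma}{1+127\ell^2}
\ \ge\ 0.9s_{t-1}+0.1\kappa G .
$$

The norm-preserving and EDEN scales are at least the least-squares scale, by Cauchy–Schwarz. In all cases the bound on $s_t$ in (10) follows.

*The preconditioner.* Write $h_{t,i}$ for the diagonal entries of $H_t$. We claim that $h_{t,i}\ge r\,h_{t,1}$ for $i\ge2$. In every case $\hat v_{t,1}\ge0.05G^2$.

In case (b), all entries of $\hat v_t$ are at most $G^2$. Hence $h_{t,i}\ge\sqrt{0.05}\,h_{t,1}\ge0.2\,h_{t,1}$.

In case (a), every gradient so far has $g_i^2\le\ell^2g_1^2<0.00775\,g_1^2$. The inequality $v_i\le0.00775\,v_1$ is preserved by the recurrence. It is also preserved by ZE-EDEN storage, because $0.00775$ is a level and the scale is shared. Therefore $\sqrt{\hat v_{t,i}}\le0.09\sqrt{\hat v_{t,1}}$. Since $\epsilon\le0.01\sqrt{\hat v_{t,1}}$, this gives $h_{t,i}\ge10\,h_{t,1}$.

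*Ascent.* We have shown that $p_{t,i}\ge\theta r\,p_{t,1}>0$ for $i\ge2$. By (9),

$$z(w_t)-z(w_{t-1})=\eta_t\Big(\gamma\sum_{i\ge2}p_{t,i}-p_{t,1}\Big)\ge\eta_tp_{t,1},$$

which completes the induction.

The second moment is bounded, by Lemma 6 in case (a) and by $G^2$ in case (b). So $p_{t,1}\ge0.1G\,h_{t,1}$ is bounded below by a positive constant. Since $\sum_t\eta_t=\infty$, we conclude that $z(w_t)\to\infty$ and $f(w_t)\ge G\psi(z(w_t))\to\infty$. ∎
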